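# Concentration of ergotropy under limited randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergotropy of a Hilbert–Schmidt random state in dimension $d$ concentrates with Gaussian tails of width $1/d$. We determine how much of this is forced by the first $t$ moments of the ensemble, that is, how much holds for every exact $t$-design. The Hamiltonian is only required to satisfy a moment condition, which all few-body spin Hamiltonians do. For $t\ge2$, the largest possible relative standard deviation of the ergotropy is $\Theta(t^{-2}+d^{-1})$. For $t\le d^{1-\gamma}$ with $\gamma>0$ fixed, and for relative deviations $\ell$ between a constant multiple of this width and a small constant, the largest possible tail probability is
$$\exp\big[-\Theta\big(\min\{d^2\ell^2,\ t\sqrt\ell\,\ln d\}\big)\big].$$
Thus an order of $\sqrt d$, exponential in the number of particles, is necessary and sufficient to guarantee the Hilbert–Schmidt width. By contrast, order four guarantees that the ergotropy typically has the Hilbert–Schmidt order of magnitude, and order three does not.

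## I. Introduction

The work that a cyclic unitary process can draw from a battery with Hamiltonian $H$ in a state $\rho$ is limited by the ergotropy [1],
$$\mathcal E(\rho)=\operatorname{Tr}(\rho H)-\min_U\operatorname{Tr}(U\rho U^\dagger H).$$
Hovhannisyan, Simon, and Anders [2] showed that it is nearly the same for most states. Under the Hilbert–Schmidt (HS) measure in dimension $d$,
$$\operatorname{Prob}\big[|\mathcal E-\langle\mathcal E\rangle_{\rm HS}|>\ell\operatorname{spr}(H)\big]\le3e^{-d^2\ell^2/(50\pi)},\tag{1}$$
where $\operatorname{spr}(H)$ is the spectral spread. A related bound appears in Ref. [3]. For a battery of $N$ particles, the width in Eq. (1) is exponentially small in $N$.

No realistic source samples the HS measure, and Ref. [2] asks what degree of randomness typical ergotropy actually requires. The standard measure of that degree is the design order $t$, the number of moments that the source reproduces. Random circuits of polynomial size approximate designs of polynomial order [4], so one may hope that Eq. (1) extends to such designs in some form.

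In this paper, we find the limits of any such extension. We determine the worst-case width (Theorem 1) and, for $t\le d^{1-\gamma}$, the worst-case tail exponent (Theorem 2), both up to constant factors. We also find the least order at which ergotropy of the HS magnitude is typical (Theorem 3). The lower bounds do not rely on a specially chosen Hamiltonian: they hold for each $H$ obeying the moment condition (2) below.

Lastly, we comment on earlier work. Low [5] transferred Haar concentration bounds for polynomials to designs, and noted that a design with $d^{O(t)}$ equally likely elements has no nonzero tail probability below $d^{-O(t)}$. His entropy bounds, sharpened in Ref. [6], pass through the purity and do not improve with dimension when system and environment have equal size. That is the case corresponding to the HS measure. Liu *et al.* [7] showed that logarithmic order brings all Rényi entropies within a constant of their maximum, and built a 2-design from the orbit of one spectrum. Hung [8] bounded the entropy of measurement outcomes of designs, and Yada *et al.* [9] studied work extraction from designs by local operations and classical communication. These works do not treat the concentration of ergotropy.

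Our proofs borrow two ideas. One is the duality between moment matching and majorizing polynomials [10]. The other is the use of sampling inequalities to make an equal-weight quadrature exact [11].

## II. Designs and regular Hamiltonians

An ensemble of density matrices is a *$t$-design* if $\langle\rho^{\otimes t}\rangle=\langle\rho^{\otimes t}\rangle_{\rm HS}$ [12]. Equivalently, every polynomial in $\rho$ of degree at most $t$ has its HS average.

These ensembles are exactly the marginals of pure-state $t$-designs on $\mathbb C^d\otimes\mathbb C^d$. To lift one, purify each state and apply a Haar unitary to the ancilla. By Schur–Weyl duality, the $t$-th moment of the result depends only on $\langle\rho^{\otimes t}\rangle$.

We will build designs from their spectra. If a random spectrum reproduces the HS averages of all symmetric polynomials of degree at most $t$, then attaching Haar-random eigenvectors gives a $t$-design.

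Shift $H\ne0$ so that $\operatorname{Tr}H=0$, and put
$$\sigma_q=\big(d^{-1}\operatorname{Tr}|H|^q\big)^{1/q},\qquad\sigma=\sigma_2.$$
We call $H$ *$\kappa$-regular* if
$$\sigma_q\le q^\kappa\sigma\quad\text{for all even }q\ge2.\tag{2}$$
Section IV shows that the many-body Hamiltonians of Ref. [2] are regular. For regular $H$, the mean $\langle\mathcal E\rangle_{\rm HS}$ is of order $\sigma$ (Appendix E). A deviation $\ell\sigma$ is therefore a relative deviation of order $\ell$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\kappa$ and, where it appears, on $\gamma$.

## III. Concentration of ergotropy for designs

The upper bounds in the next two theorems are proven in Appendix B, and the lower bounds in Appendices C and D.

**Theorem 1 (width).** *For all $d,t\ge2$ and every $\kappa$-regular $H$,*
$$c\,\sigma\Big(\frac1{t^2}+\frac1d\Big)\le\sup_{t\text{-designs}}\sqrt{\operatorname{Var}\mathcal E}\le C\sigma\Big(\frac1{t^2}+\frac1d\Big).$$
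*The upper bound also holds for the root-mean-square deviation from $\langle\mathcal E\rangle_{\rm HS}$.*

For larger deviations, define the worst-case tail probability
$$P_t(\ell)=\sup_{t\text{-designs}}\operatorname{Prob}\big[|\mathcal E-\langle\mathcal E\rangle_{\rm HS}|>\ell\sigma\big].$$

**Theorem 2 (tails).** *Fix $\gamma>0$ and let $H$ be $\kappa$-regular. If $t\le d^{1-\gamma}$ and $C(t^{-2}+d^{-1})\le\ell\le c$, then*
$$e^{-CR}\le P_t(\ell)\le e^{-cR},\qquad R=\min\{d^2\ell^2,\ t\sqrt\ell\,\ln d\}.$$
*The lower bound does not require $t\le d^{1-\gamma}$.*

Within this range, the Gaussian tail survives up to $\ell\approx(t\ln d/d^2)^{2/3}$. Beyond that point it is replaced by $d^{-\Theta(t\sqrt\ell)}$.

The exponents have a simple origin. A ripple of wavelength $1/k$ can be added to the eigenvalue density without changing its first $k$ moments. The spectral part of the ergotropy is concave in that density, so a suitable ripple lowers it by about $\sigma/k^2$. Taking $k=t$ gives the width.

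For $k<t$, a polynomial of degree $t$ can detect the ripple. However, we construct a path from the original spectrum to the rippled one along which every such polynomial has degree only $t/k$. This allows a design to contain rippled spectra with probability $d^{-O(t/k)}$. Taking $k\approx\ell^{-1/2}$ gives the tail.

## IV. Implications for many-body systems

Consider $N$ particles of local dimension at most $d_0$, with interactions among at most $r$ particles and of arbitrary range and strength. Such a Hamiltonian is regular with $\kappa=r(\frac12+\log_2d_0)$, independently of $N$. For qubits this follows from quantum hypercontractivity [13].

In general, expand $H=\sum_\alpha h_\alpha V_\alpha$ in tensor products of Weyl operators. Let $f=\sum_\alpha|h_\alpha|\chi_\alpha$, where $\chi_\alpha$ is the group character with label $\alpha$. A product of Weyl operators is traceless unless its labels sum to zero, so $\sigma_q\le\|f\|_q$ for even $q$, while $\sigma=\|f\|_2$. Classical hypercontractivity for functions of degree $r$ [14, Ch. 10] gives $\|f\|_q\le(d_0\sqrt q)^r\|f\|_2$, which proves the claim.

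Regularity also holds whenever $\langle\mathcal E\rangle_{\rm HS}\ge\epsilon\operatorname{spr}(H)$, the macroscopic regime of Ref. [2]. Indeed, $\langle\mathcal E\rangle_{\rm HS}\le\sigma$ (Appendix A), so $\sigma_q\le\operatorname{spr}(H)\le\sigma/\epsilon$.

**Corollary.** *Fix $r$ and $d_0$. For every such $N$-particle Hamiltonian and every $t$ polynomial in $N$, there is an exact $t$-design whose ergotropy has relative standard deviation at least $1/\operatorname{poly}(N)$. A relative width $O(1/d)$ holds for all $t$-designs if and only if $t=\Omega(\sqrt d)$. At a fixed small $\ell$, a tail $e^{-\Omega(d^2)}$ for all $t$-designs requires $t=\Omega(d^2/\ln d)$.*

Far less randomness is needed if we only ask for the right order of magnitude. The following is proven in Appendix E.

**Theorem 3 (typical charge).** *For $\kappa$-regular $H$, every 4-design satisfies*
$$\operatorname{Prob}[\mathcal E\le\epsilon\sigma]\le C\big(\epsilon^2+(\epsilon d)^{-2}\big),\qquad0<\epsilon<1.$$
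*For large $d$ divisible by four, there is a 3-design under which $\mathcal E=0$ with probability at least $\frac13-o(1)$, for every $H$.*

## V. Discussion and outlook

Typical charge and concentration of the charge require very different amounts of randomness. The former is guaranteed from order four. The latter improves only as $t^{-2}$ until the order reaches $\sqrt d$.

These are worst-case statements about exact designs for the HS measure. The lower bounds apply to approximate designs as well, since exact designs are among them. They do not say that a particular source, such as a random circuit, concentrates poorly. They show that its design order alone cannot certify better concentration. We leave open whether the upper bound of Theorem 2 extends to $t>d^{1-\gamma}$, and we have not treated the Bures measure.

## Appendix A: Ergotropy as a functional of the spectrum

From now on $\sigma=1$. We write $\mu_A$ for the empirical eigenvalue distribution of a matrix $A$, and $\mu_x$ for the empirical distribution of a vector $x$. The Marchenko–Pastur law is
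$$d\mu=\frac1{2\pi}\sqrt{\frac{4-x}x}\,dx,\qquad0<x<4.$$
For a signed measure $\xi$, let $D(\xi)=\sup_y|\xi([0,y])|$. For $u\in[0,1]$, let $m=\min\{u,1-u\}$.

Let $\mu'$ be a compactly supported probability measure on $[0,\infty)$, with mean $\bar x$ and decreasing quantile function $x(w)$. Define
$$G_{\mu'}(u)=\int_0^u(x(w)-\bar x)\,dw=\min_y\int g_{u,y}\,d\mu',$$
$$g_{u,y}(x)=(1-u)(x-y)_++u(y-x)_+.$$
The minimum is attained at $y=x(u)$. For $\mu'=\mu$ we call this point $y_u$. The function $G_{\mu'}$ is concave and vanishes at $0$ and $1$. We have $G_\mu\le3m$, and Hölder's inequality gives
$$0\le G_{\mu'}(u)\le2m^{5/6}\Big(\int x^6d\mu'\Big)^{1/6}.\tag{A1}$$

Let $E_0\le\dots\le E_{d-1}$ be the energy levels, and let $dE$ be the measure with mass $E_i-E_{i-1}$ at $u=i/d$. Summation by parts gives
$$\mathcal E(\rho)=\operatorname{Tr}(\rho H)+\mathcal F(\mu_{d\rho}),\qquad\mathcal F(\mu')=\int G_{\mu'}\,dE.\tag{A2}$$
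We put $\mathcal E_*=\mathcal F(\mu)$.

By Cauchy–Schwarz, each term in Eq. (A2) is at most $(d\operatorname{Tr}\rho^2-1)^{1/2}$ in absolute value. Since $\langle\operatorname{Tr}\rho^2\rangle_{\rm HS}=2d/(d^2+1)$, every 2-design has $\langle\mathcal E\rangle\le1$ and $\langle\mathcal E^2\rangle\le4$. For a fixed spectrum and Haar eigenvectors, $\operatorname{Tr}(\rho H)$ has mean zero and variance
$$\frac{d\operatorname{Tr}\rho^2-1}{d^2-1}.\tag{A3}$$
Its variance under any 2-design is therefore $1/(d^2+1)$.

Regularity gives
$$\int m^\beta dE\le C_\beta\quad(\beta>0),\qquad\int m\,dE\ge c.\tag{A4}$$
For the first bound, use energy as the integration variable. The integral is then at most $\int_{\mathbb R}\min\{1,(\sigma_q/|e|)^{q\beta}\}\,de$, and we take $q>2/\beta$. The second integral is the mean absolute deviation of the levels from their median, which is at least $\sigma_1/2\ge1/(2\sigma_4^2)$.

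Next, fix $0<\delta\le1$ and put $b=4+6\delta$. Parametrize $[0,b]$ by $x=b\cos^2(\theta/2)$, and let $T_k(x)=\cos k\theta$. A dot denotes $\partial_\theta$. In this variable,
$$d\mu\le\frac{b-x}{2\pi}\,d\theta.\tag{A5}$$
Fix a smooth even cutoff $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For a signed measure $\xi$ of total mass zero on $[0,b]$, set
$$\Phi_\xi(\alpha)=\sum_{k\ge1}\frac{\cos k\alpha}{k^2}\int T_k\,d\xi.$$
Let $\Phi^{(n)}_\xi$ be the same series with the extra factor $\chi(k/n)$. It depends only on the first $n$ moments of $\xi$. Norms of these functions are supremum norms.

**Lemma 1.** *Let $n\ge1$, and let $\mu',\mu''$ be probability measures on $[0,b]$.*

*(a) $\|\Phi_\xi^{(n)}\|\le C\|\Phi_\xi\|\le CD(\xi)$, and $\|\Phi_\xi\|\le\|\Phi_\xi^{(n)}\|+CD(\xi)/n$.*

*(b) $|G_{\mu'}-G_{\mu''}|\le C\|\Phi_{\mu'-\mu''}\|$.*

*(c) For $\xi=\mu'-\mu$,*
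$$D(\xi)^2\le C\|\Phi_\xi\|,\qquad\|\Phi_\xi\|\le2\|\Phi^{(n)}_\xi\|+Cn^{-2},$$
$$|G_{\mu'}(u)-G_\mu(u)|\le C(m^{1/5}+\sqrt\delta)\|\Phi_\xi\|.$$

*Proof.* Regard $\xi$ as an even measure on the circle. Then $\Phi_\xi''=-\pi\xi$, the mean of $\Phi_\xi$ is zero, and $\|\Phi_\xi'\|=\frac\pi2D(\xi)$. The cutoff acts as convolution with a kernel of integral $1$, bounded $L^1$ norm, and first absolute moment $O(1/n)$. This proves (a).

The total variation of $\dot g_{u,y}$ on the circle is at most $CV$, where $V=(1-u)\sqrt{b-y}+u\sqrt y$. Two integrations by parts give
$$\Big|\int g_{u,y}\,d\xi\Big|\le CV\|\Phi_\xi\|,\qquad0\le y\le b.\tag{A6}$$
This proves (b).

For (c), write $\phi=\|\Phi_\xi\|$. Since $\mu'\ge0$, Eq. (A5) gives $\Phi_\xi''\le C$. Hence $\Phi_\xi(\alpha+h)\le\Phi_\xi(\alpha)+h\Phi_\xi'(\alpha)+Ch^2$ for all real $h$. Optimizing over $h$ gives $D(\xi)^2\le C\phi$. By (a), $\phi\le\|\Phi^{(n)}_\xi\|+C\sqrt\phi/n$, which gives the second claim.

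Every subinterval of $[0,4]$ of length $h$ has $\mu$-mass at least $ch^{3/2}$. With $h=|\min\{y,4\}-y_u|$, this implies
$$\int g_{u,y}\,d\mu\ge G_\mu(u)+ch^{5/2},\qquad V\le C(m^{1/3}+\sqrt\delta+\sqrt h).$$
Use Eq. (A6) at $y=y_u$ to bound $G_{\mu'}$ from above, and at all $y$ to bound it from below. Since $C\phi\sqrt h-ch^{5/2}\le C\phi^{5/4}$, we obtain
$$-C(m^{1/3}+\sqrt\delta)\phi-C\phi^{5/4}\le G_{\mu'}-G_\mu\le C(m^{1/3}+\sqrt\delta)\phi.$$
Finally, $G_{\mu'}-G_\mu\ge-3m$ and $\min\{m,\phi^{5/4}\}\le m^{1/5}\phi$. ∎

## Appendix B: Upper bounds

Let $s$ be independent of $\rho$, with $d^2s$ Gamma distributed of shape $d^2$ and unit scale. Put $W=ds\rho$. Under the HS measure, $W$ has the law of $XX^\dagger/d$, where $X$ has independent standard complex Gaussian entries [15]. Its eigenvalue density is proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ie^{-dx_i}$. Under any $t$-design, polynomials in $W$ of degree at most $t$ have the same averages as in this Gaussian model.

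We use two published results about the Gaussian model.

* Götze and Tikhomirov [16]: $D(\langle\mu_W\rangle-\mu)\le C/d$.
* Maurey and Pisier [17]: $\|f-\langle f\rangle\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p$ for locally Lipschitz $f(X)$ and $p\ge2$.

We may assume $\gamma\le1/20$.

**Lemma 2.** *Let $t\le d^{1-\gamma}$, and let $n$ be a power of two with $4\le n\le\min\{\sqrt d,t/64\}$. For every $t$-design there are nonnegative random variables $Y$ and $Z_K$, $K=1,2,4,\dots,n$, such that*
$$s|\mathcal E-\mathcal E_*|\le C\Lambda,\qquad\Lambda=\frac{1+Y}{n^2}+\sum_KZ_K.$$
*For even $p\ge16$,*
$$\|Y\|_p\le\frac{C\sqrt p}d\ \text{ if }4pn\le t,\qquad\|Z_K\|_p\le\frac{C\sqrt p}{dK^{1/16}}\ \text{ if }4pK\le t.$$

*Proof.* Take $\delta=n^{-2\gamma}\ge d^{-\gamma}$, and put $b_1=4+4\delta$ and $b_2=4+5\delta$. Angular brackets in this proof denote Gaussian averages.

*Step 1: polynomial moments.* Replace the weight $e^{-dx}$ by its Gauss quadrature with $d+t$ nodes. This preserves the average of every polynomial of degree at most $2t$ in the eigenvalues. The quadrature weights are positive, and the nodes lie in $[0,4(d+t)/d]\subset[0,b_1]$. So the average of such a polynomial is at most its maximum on $[0,b_1]^d$.

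For a polynomial $A$, the squared gradient of $\int A\,d\mu_W$ with respect to $X$ is $4d^{-2}\int xA'(x)^2d\mu_W$. For even $p$ with $p\deg A\le2t$, the Gaussian model therefore satisfies
$$\Big\|\int A\,d(\mu_W-\langle\mu_W\rangle)\Big\|_p\le\frac{C\sqrt p}d\Big\|\int xA'^2d\mu_W\Big\|_{p/2}^{1/2}\le\frac{C\sqrt p}d\max_{[0,b_1]}\sqrt x\,|A'|.\tag{B1}$$
If $p\deg A\le t$, the left side is the same for every $t$-design.

Set $Z_1=|s-1|+|\operatorname{Tr}WH|/d$. Its first term is covered by Eq. (B1) with $A=x$. The squared gradient of $\operatorname{Tr}(WH)/d$ is
$$4d^{-3}\operatorname{Tr}WH^2\le4d^{-2}\sigma_4^2\Big(\int x^2d\mu_W\Big)^{1/2},$$
so the same argument covers the second.

*Step 2: large eigenvalues.* Let $S$ be the Chebyshev polynomial of degree $2n$ for $[0,b_1]$, and put
$$Y=n^{-2}\Big|\int S^2d(\mu_W-\langle\mu_W\rangle)\Big|,\qquad\Omega=\int_{x>b_2}S\,d\mu_W.$$
Since $|(S^2)'|\le Cn^2$ on $[0,b_1]$, Eq. (B1) gives the bound on $Y$. Step 1 gives $\int S^2d\langle\mu_W\rangle\le1$, and $S(b_2)\ge\frac12e^{cn\sqrt\delta}$. Hence
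$$\Omega\le\frac{1+n^2Y}{S(b_2)}\le Cn^{-10}(1+Y),\qquad\langle\Omega\rangle\le Cn^{-10}.\tag{B2}$$

Let $\tilde\mu_W$ be the image of $\mu_W$ under $x\mapsto\min\{x,b_2\}$. By the extremal growth of Chebyshev polynomials, any $B$ of degree at most $2n$ satisfies
$$\Big|\int B\,d(\mu_W-\tilde\mu_W)\Big|\le2\Omega\max_{[0,b_1]}|B|.\tag{B3}$$
For the same reason, $\int_{x>b_2}x^6d\mu_W\le C\Omega$.

*Step 3: dyadic scales.* For $K=2,4,\dots,n$, put
$$A_{K,\alpha}=\sum_{k\ge1}\big[\chi(k/K)-\chi(2k/K)\big]\frac{\cos k\alpha}{k^2}T_k,$$
$$Z_K=\sup_\alpha\Big|\int A_{K,\alpha}\,d(\mu_W-\langle\mu_W\rangle)\Big|.$$
For $A=A_{K,\alpha}$, the coefficients give $|\dot A|\le C$, $|\ddot A|\le CK$, and $\int\dot A^2d\theta\le C/K$.

Let $B=xA'^2=\dot A^2/(b-x)$. On $[0,b_2]$ we have $|B|\le C/\delta$ and $\sqrt x|B'|\le CK\delta^{-2}$. By Eq. (A5), $\int B\,d\mu\le C/K$. In the Gaussian model, bound the mean of $\int B\,d\mu_W$ by Eq. (B3) and the Götze–Tikhomirov estimate, and its fluctuation by Eq. (B1). This gives
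$$\Big\|\int B\,d\mu_W\Big\|_p\le\frac CK+\frac C{\delta n^{10}}+\frac{C\sqrt p\,K}{\delta^2d}\le CK^{-1/4}.$$
Here we used $\sqrt p\,K\le d^{3/4}$, $\delta^{-2}\le d^{1/10}$, and $K\le\sqrt d$.

The first inequality in Eq. (B1) now gives the bound $C\sqrt p\,K^{-1/8}/d$ for each fixed $\alpha$, and this bound transfers to every $t$-design. By Bernstein's inequality, the supremum defining $Z_K$ is at most twice the maximum over $8K$ equally spaced angles. Taking that maximum costs a factor $(8K)^{1/p}\le CK^{1/16}$, which proves the bound on $Z_K$.

*Step 4: the ergotropy.* Summing over $K$, and using Eq. (B3), Lemma 1(a), and the Götze–Tikhomirov estimate, we get
$$\|\Phi^{(n)}_{\tilde\mu_W-\mu}\|\le\sum_KZ_K+C\big(\Omega+\langle\Omega\rangle+d^{-1}\big).$$
Lemma 1(c) then gives
$$\|\Phi_{\tilde\mu_W-\mu}\|\le C\Lambda.\tag{B4}$$

We claim that $|G_{\mu_W}-G_\mu|\le Cm^{\gamma/3}\Lambda$. If $m\ge n^{-3}$, then $\sqrt\delta\le m^{\gamma/3}$, and the claim follows from Lemma 1(c) and $|G_{\mu_W}-G_{\tilde\mu_W}|\le C\Omega$. If $m<n^{-3}$, Eq. (A1) bounds both functions by $Cm^{5/6}(1+Y)\le Cm^{1/6}\Lambda$.

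By Eq. (A4), $|\mathcal F(\mu_W)-\mathcal E_*|\le C\Lambda$. The lemma follows because $s\mathcal E=\operatorname{Tr}(WH)/d+\mathcal F(\mu_W)$ and $\mathcal E_*\le C$. ∎

**Upper bound in Theorem 1.** Replace $t$ by $\min\{t,\lfloor\sqrt d\rfloor\}$ and take $\gamma=1/20$. If the new $t$ is below $256$, use $\langle\mathcal E^2\rangle\le4$. Otherwise apply Lemma 2 with the largest admissible $n$ and $p=16$. In both cases,
$$\|\mathcal E-\mathcal E_*\|_2\le C(t^{-2}+d^{-1}).$$
The HS measure is a design of every order, so
$$|\langle\mathcal E\rangle_{\rm HS}-\mathcal E_*|\le C/d.\tag{B5}$$
This completes the proof. ∎

**Upper bound in Theorem 2.** The range of $\ell$ allows us to assume that $d$, $d\ell$, $t\sqrt\ell$, and $R$ are large. The event $s\ge\frac12$ is independent of $\rho$ and has probability at least $\frac12$. By Eq. (B5), it therefore suffices to bound the probability that $C\Lambda>\ell/4$, with $C$ as in Lemma 2.

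Choose $n$ of order $\ell^{-1/2}$ so that $2Cn^{-2}\le\ell/8$. Then that event requires $Y>1$, or $Z_K>c\ell K^{-1/32}$ for some $K$. By Markov's inequality, the latter has probability at most
$$(p/a_K)^{p/2},\qquad a_K=c_1d^2\ell^2K^{1/16},$$
for a constant $c_1>0$. Let $p=p_K$ be the largest even integer not exceeding $\min\{t/(4K),c_1R/e\}$. Then $p_K\ge16$ and $p_K/a_K\le e^{-1}K^{-1/16}$.

If $K\le n/\ln d$, then $p_K\ge cR$. These terms sum to at most $Ce^{-cR}$.

If $K>n/\ln d$, then $p_K\ge cR/\ln d$, and moreover $p_K/a_K\le d^{-c}$. Indeed, for $\ell\le d^{-1/4}$ we have $K\ge cd^{1/8}/\ln d$. For larger $\ell$ we have $a_K\ge c_1d^{3/2}$ and $p_K\le d$. There are $O(\ln d)$ such terms, each at most $d^{-cp_K}$, so they also sum to at most $e^{-cR}$.

Finally, $\operatorname{Prob}[Y>1]\le(C/\sqrt d)^{p_n}\le e^{-cR}$. Constant prefactors can be absorbed because $R$ is large. ∎

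## Appendix C: Lowering the ergotropy at fixed power sums

We first ripple the limiting density, and then realize the ripple exactly with finitely many eigenvalues.

By Eq. (A4), there is a constant $u_0>0$ such that $dE$ gives mass at least $c$ to $[u_0,1-u_0]$. Fix $a>0$ with $y_{u_0}<a^2<4$. For even $j\ge2$, define the signed measure $\zeta_j$ by
$$\int f\,d\zeta_j=\frac{\sqrt{4-a^2}}{2\pi}\int_0^af(v^2)\sin\big[(j+1)\arccos(v/a)\big]\,dv.$$
Orthogonality of the Chebyshev polynomials of the second kind gives $\int x^id\zeta_j=0$ for $0\le2i<j$. In the variable $v=\sqrt x$, the density of $\mu$ is $\sqrt{4-v^2}/\pi$. So $\mu\pm\zeta_j$ are probability measures lying between $\frac12\mu$ and $\frac32\mu$.

For $y=a^2\cos^2\vartheta$ with $0\le\vartheta\le\pi/2$, the tail $\zeta_j((y,\infty))$ is a fixed positive multiple of
$$\frac{\sin j\vartheta}j-\frac{\sin(j+2)\vartheta}{j+2}=-\frac2j\sin\vartheta\cos(j+1)\vartheta+O(j^{-2}).\tag{C1}$$
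In particular, $D(\zeta_j)\le C/j$.

**Lemma 3.** *There is a constant $k_0$ such that, for $k\ge k_0$, one of the four measures $\nu=\mu\pm\zeta_j$, $j\in\{2k+2,2k+4\}$, satisfies $\mathcal F(\nu)\le\mathcal E_*-c/k^2$.*

*Proof.* The minimum formula shows that $G_{\mu'}(u)$ is concave in $\mu'$. So for every $u$, the average of $G_{\mu\pm\zeta_j}(u)$ over the two signs is at most $G_\mu(u)$.

Now let $u\in[u_0,1-u_0]$. At $y_u$, the function $y\mapsto\int g_{u,y}\,d(\mu\pm\zeta_j)$ has derivative $\mp\zeta_j((y_u,\infty))$. Its second derivative is the density, which is bounded in a neighborhood of $y_u$ of fixed size. A gradient step therefore gives
$$\tfrac12\big[G_{\mu+\zeta_j}(u)+G_{\mu-\zeta_j}(u)\big]\le G_\mu(u)-c\,\zeta_j((y_u,\infty))^2.$$
The angle of $y_u$ lies in a fixed compact subset of $(0,\pi/2)$, and
$$|\cos(j+1)\vartheta|+|\cos(j+3)\vartheta|\ge|\sin2\vartheta|.$$
By Eq. (C1), the squared tails for the two values of $j$ sum to at least $c/k^2$. Average over the four measures and integrate against $dE$. ∎

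Fix this $\nu$. It has the same first $k$ moments as $\mu$.

**Lemma 4.** *Let $x$ be a vector of nonnegative numbers, of any length $I$, with $D(\mu_x-\mu)\le\eta\le c/k$. There is a nonnegative vector $z$ of the same length and with the same first $k$ power sums such that $D(\mu_z-\nu)\le C\eta$. It differs from $x$ only by moving entries within $[0,4]$.*

*Proof.* We work in the variable $v=\sqrt x$, which leaves $D$ unchanged. Let $v^0$ be the image of $\sqrt x$ under the increasing map that transports $\mu$ to $\nu$, taken to be the identity on $[a,\infty)$. Then $D(\mu_{v^0}-\nu)\le\eta$.

Put $a'=(a+2)/2$, and call $i$ *movable* if $v_i^0\le a'$. Consider the box of vectors $v$ whose movable coordinates differ from those of $v^0$ by at most $\varrho$, the others being fixed. Since the density of $\nu$ is below $1$, we have $D(\mu_{|v|}-\nu)\le\eta+\varrho$ throughout the box.

*A sampling inequality.* We claim that, if $k(\eta+\varrho)$ is small enough, every odd polynomial $Q$ of degree below $2k$ satisfies
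$$\frac1I\sum_{i\text{ movable}}|Q(v_i)|\ge c_0\int_0^a|Q|\,dv,\tag{C2}$$
where $c_0>0$ depends only on $a$.

For a large integer constant $L_0$, introduce the even polynomial
$$\omega(v)=\operatorname{Prob}\big[\operatorname{Bin}(L_0k,v^2/4)\le L_0k(a^2+a'^2)/8\big].$$
It takes values in $[0,1]$ on $[0,2]$. By Hoeffding's inequality, it is at least $\frac12$ on $[0,a]$ and at most $e^{-cL_0k}$ on $[a',2]$.

Put $A=\omega Q$ and $\mathcal I=\int_0^{a'}|A|\ge\frac12\int_0^a|Q|$. Expansion in Legendre polynomials on $[-a,a]$ gives $\max_{[0,2]}|Q|\le C^k\int_0^a|Q|$. We can thus choose $L_0$ so that $|A|\le\mathcal I$ on $[a',2]$. The $L^1$ Bernstein inequality for $A(2\cos\varphi)$ then gives
$$\int_0^2|A'|\,dv\le\deg A\int_0^2\frac{|A|\,dv}{\sqrt{4-v^2}}\le Ck\,\mathcal I.$$
Integration by parts yields
$$\frac1I\sum_{|v_i|\le a'}|A(v_i)|\ge\int_0^{a'}|A|\,d\nu-(\eta+\varrho)\Big(|A(a')|+\int_0^{a'}|A'|\Big)\ge\big[c-Ck(\eta+\varrho)\big]\mathcal I.$$
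Every index in this sum is movable, and $|A|\le|Q|$, so Eq. (C2) follows. We take $\varrho=5\eta/c_0$.

*Exact matching.* On even polynomials $f$ of degree at most $2k$, modulo constants, use the norm $\int_0^a|f'|$. Denote its dual norm by $\|\cdot\|_*$, and define
$$\Delta_v(f)=\frac1I\sum_i\big[f(v_i)-f(\sqrt{x_i})\big].$$
The functional $\Delta_{v^0}$ is integration against $(\mu_{v^0}-\nu)-(\mu_{\sqrt x}-\mu)$. This measure has mass zero, is supported in $[0,a]$, and has $D\le2\eta$. Hence $\|\Delta_{v^0}\|_*\le2\eta$.

Let $v$ minimize
$$\|\Delta_v\|_*+\tfrac12c_0\|v-v^0\|_\infty$$
over the box. Then $\|v-v^0\|_\infty\le4\eta/c_0$, so $v$ is an interior point. By Eq. (C2) and the Hahn–Banach theorem, there is a vector $w$, supported on the movable indices, with
$$\frac1I\sum_iw_if'(v_i)=-\Delta_v(f)\ \text{ for all }f,\qquad\|w\|_\infty\le\|\Delta_v\|_*/c_0.$$
Thus $\Delta_{v+\tau w}=(1-\tau)\Delta_v+O(\tau^2)$. For small $\tau>0$, the objective decreases by at least $\frac\tau2\|\Delta_v\|_*-O(\tau^2)$. Minimality forces $\Delta_v=0$, and $z_i=v_i^2$ has the required properties. ∎

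We now return to the Gaussian model, with $d$ large. Apply Appendix B to it as a design of order $\lfloor\sqrt d\rfloor$, with $\gamma=1/20$ and the largest admissible $n$. We keep the resulting $n$ and $\delta$ for the rest of this appendix.

With probability at least $0.95$ we have $\Lambda\le C/d$. Then Eq. (B2) gives $\Omega<1/d$, so no eigenvalue exceeds $b_2$. Shifting all variables in the eigenvalue density shows that $\operatorname{Prob}[\min x_i>y]=e^{-d^2y}$. Using also Eq. (B4) and Lemma 1(c), we find that with probability at least $0.9$ the spectrum $x$ of $W$ satisfies
$$d^{-3}\le x_i\le b_2,\qquad D(\mu_x-\mu)\le C/\sqrt d,$$
$$\|\Phi_{\mu_x-\mu}\|+|s-1|+|\mathcal F(\mu_x)-\mathcal E_*|\le C/d.$$
We call such spectra *typical*.

**Lemma 5.** *There are constants $c_*,L>0$ with the following property. For $k_0\le k\le c\sqrt d$ and every typical $x$, there are $z\in[0,9]^d$ and a partition of the indices into groups such that*
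$$\mathcal F(\mu_z)/s\le\mathcal E_*-c_*/k^2.$$
*Within each group, $x$ and $z$ have the same first $k$ power sums, their counting functions differ by at most $L$, and the $x_i$ are at least $1/d$ apart.*

*Proof.* Let $M$ be a large integer, to be fixed before the constant in $k\le c\sqrt d$. Sort $x$, and group the indices by their residue modulo $J=\lfloor d/(Mk)\rfloor$.

Each group has between $Mk$ and $3Mk$ elements. Its empirical measure is within $2/(Mk)$ of $\mu_x$ in the distance $D$, and hence within $\eta=3/(Mk)$ of $\mu$. The interval between consecutive members of a group has $\mu$-mass at least $J/d-C/\sqrt d\ge d^{-1/2}$. An interval of length $h$ has mass at most $\sqrt h$, which proves the separation.

Apply Lemma 4 to each group. Within a group, the counting functions differ by at most $3Mk\,[C\eta+D(\nu-\mu)]\le CM=:L$. The combined vector $z$ satisfies $D(\mu_z-\nu)\le C/(Mk)$.

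The measures $\mu_z-\nu$ and $\mu_x-\mu$ have the same first $k$ moments, and those of $\nu-\mu$ vanish. Lemma 1(a), with cutoff $k$, gives
$$\|\Phi_{\mu_z-\nu}\|\le\frac Cd+\frac C{Mk^2}\le\frac C{Mk^2},\qquad\|\Phi_{\nu-\mu}\|+\|\Phi_{\mu_z-\mu}\|\le\frac C{k^2},$$
with $C$ independent of $M$.

By Lemma 1(b), the first estimate gives $|G_{\mu_z}-G_\nu|\le C/(Mk^2)$. The second gives $|G_{\mu_z}-G_\nu|\le Cm^{1/60}/k^2$, by Lemma 1(c) when $m\ge n^{-3}$ and by Eq. (A1) and $k\le n$ otherwise. Taking the geometric mean and using Eq. (A4), we obtain
$$|\mathcal F(\mu_z)-\mathcal F(\nu)|\le CM^{-1/2}k^{-2}.$$
Choose $M$ so that this is less than half the gain in Lemma 3. Division by $s$ costs $O(1/d)$, which is negligible when $k\le c\sqrt d$. ∎

## Appendix D: Lower bounds

**Lower bound in Theorem 1.** Put $k=\max\{t,k_0\}$. Conditioning on the spectrum and using Eq. (A3) shows that the HS measure itself has $\operatorname{Var}\mathcal E\ge1/(d^2+1)$. This settles the case $k>c\sqrt d$.

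Otherwise, draw $x$ from the Gaussian model. If it is typical, replace it with probability $\frac12$ by the vector $z$ of Lemma 5. The choice is measurable if we take the lexicographically first minimizer in Lemma 4. Normalize, and attach Haar eigenvectors.

The first $t$ power sums never change, so this is an exact $t$-design. By Eq. (A2), the mean ergotropy given the spectrum is $\mathcal F(\mu_{d\rho})$. It is at most $\mathcal E_*-c_*/k^2$ with probability at least $0.45$, and within $C/d$ of $\mathcal E_*$ with probability at least $0.45$. Hence $\operatorname{Var}\mathcal E\ge c/k^4$. ∎

**Lower bound in Theorem 2 when $R=d^2\ell^2$.** Here the HS measure suffices, by a standard change of measure. Let $A$ be half the traceless part of $\operatorname{sgn}H$. Then $\|A\|_{\rm op}\le1$ and $\operatorname{Tr}(AH)/d=\sigma_1/2\ge c$. For $0<w\le\frac12$, put $\Sigma=\mathbb 1+wA$ and $W'=\Sigma^{1/2}W\Sigma^{1/2}$.

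The spectrum of $W'$ has the same law as that of $X^\dagger U\Sigma U^\dagger X/d$ for every unitary $U$. Since $\mathcal F(\mu_B)$ is convex in the matrix $B$, averaging over $U$ gives $\langle\mathcal F(\mu_{W'})\rangle\ge\langle\mathcal E\rangle_{\rm HS}$. Thus
$$f=\max_U\operatorname{Tr}[W'(H-U^\dagger HU)]/d$$
has mean at least $\langle\mathcal E\rangle_{\rm HS}+cw$, while $\operatorname{Tr}W'/d$ has mean $1$.

Both functions have gradient at most $Cd^{-3/2}\|X\|_{\rm op}$, and hence variance at most $C/d^2$. For $w=C\ell$, the state $W'/\operatorname{Tr}W'$ therefore has ergotropy above $\langle\mathcal E\rangle_{\rm HS}+\ell$ with probability at least $\frac12$.

The relative entropy of the law of $W'$ with respect to that of $W$ is at most $d\operatorname{Tr}(\Sigma-\mathbb 1-\ln\Sigma)\le d^2w^2$. By data processing, the same event has HS probability at least $\frac14e^{-2d^2w^2}\ge e^{-CR}$. ∎

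**Lower bound in Theorem 2 when $R=t\sqrt\ell\ln d$.** In this case $t\le d^2\ell^{3/2}$. Put $k=\lfloor\sqrt{c_*/(3\ell)}\rfloor$, which lies in the range of Lemma 5. Let $\mathcal B$ be the closed set of probability vectors $\lambda$ with
$$\max_i\lambda_i\le18/d,\qquad\mathcal F(\mu_{d\lambda})\le\mathcal E_*-3\ell.$$
By Eqs. (A3) and (B5), a state with spectrum in $\mathcal B$ and Haar eigenvectors has ergotropy below $\langle\mathcal E\rangle_{\rm HS}-\ell$ with probability at least $\frac12$. It remains to find a design that gives $\mathcal B$ probability $e^{-CR}$.

*Step 1: duality.* Probability measures on the simplex form a compact convex set, on which the mass of $\mathcal B$ is affine and upper semicontinuous. The minimax theorem gives
$$\sup_{t\text{-designs}}\operatorname{Prob}[\lambda\in\mathcal B]=\inf_Q\langle Q\rangle_{\rm HS}.$$
Here $Q$ ranges over symmetric polynomials of degree at most $t$ that are nonnegative on the simplex and at least $1$ on $\mathcal B$. Fix such a $Q$, and make it homogeneous of degree $t$ using powers of $\sum_i\lambda_i$. We must show that $\langle Q\rangle_{\rm HS}\ge e^{-CR}$.

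*Step 2: $Q$ is small near some typical spectrum.* Let $\mathcal Q(X)=Q(x/d)$, where $x$ is the spectrum of $XX^\dagger/d$. This is a nonnegative polynomial of degree $2t$ in $2d^2$ real Gaussian variables, and $\langle\mathcal Q\rangle=\langle s^t\rangle\langle Q\rangle_{\rm HS}$.

Freud's inequality [18] states that every polynomial $f$ in one variable satisfies
$$\int_{\mathbb R}|f'|e^{-y^2}dy\le C\sqrt{\deg f}\int_{\mathbb R}|f|e^{-y^2}dy.$$
Applying it one coordinate at a time gives $\langle|\partial^\alpha\mathcal Q|\rangle\le(C\sqrt t)^{|\alpha|}\langle\mathcal Q\rangle$ for every multi-index $\alpha$. Taylor expansion and $t\le d^2$ then yield
$$\Big\langle\sup_{\|h\|_\infty\le d^{-3}}\mathcal Q(X+h)\Big\rangle\le e^{C\sqrt t/d}\langle\mathcal Q\rangle\le C\langle\mathcal Q\rangle.$$
Changing each $x_i$ by at most $d^{-7}$, while keeping it nonnegative, changes the singular values of $X$ by at most $d^{-3}$. By Markov's inequality, there is therefore a typical $x$ such that
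$$0\le Q(x'/d)\le C\langle\mathcal Q\rangle\quad\text{whenever }\|x'-x\|_\infty\le d^{-7}.\tag{D1}$$

*Step 3: a path of low degree.* Take $z$ and the groups from Lemma 5. For each group, define
$$\pi_\tau(y)=(1-\tau)\prod_i(y-x_i)+\tau\prod_i(y-z_i),$$
with the products running over that group. Let $x(\tau)$ list the roots of all these polynomials, which may be complex, and put $\psi(\tau)=Q(x(\tau)/d)$.

Since $Q$ is symmetric within each group, it is a polynomial in the elementary symmetric functions $e_i$ of the groups. Its weighted degree is $t$ when $e_i$ has weight $i$. Along the path, every $e_i$ is affine in $\tau$. Those with $i\le k$ are constant, by Newton's identities. Therefore
$$\deg\psi\le t/k.\tag{D2}$$
Moreover, $z/(ds)\in\mathcal B$, so $\psi(1)\ge s^t$.

*Step 4: the path starts slowly.* Fix a group, and let $y=x_i\pm d^{-7}$ for one of its members. Within this group, the numbers of $x$'s and of $z$'s in any interval differ by at most $2L$. So on either side of $y$, the $j$-th nearest $z$ is no farther from $y$ than the $(j+2L)$-th nearest $x$, whenever the latter exists.

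Pairing these factors leaves at most $4L$ factors in each of $\pi_0(y)$ and $\pi_1(y)$. Hence
$$|\pi_1(y)/\pi_0(y)|\le(10d^7)^{4L}.$$
Put $\tau_0=\frac14(10d^7)^{-4L}$. For $0\le\tau\le\tau_0$, the polynomial $\pi_\tau$ has the sign of $\pi_0$ at all these points $y$. It thus has one real root in each of the disjoint intervals $(x_i-d^{-7},x_i+d^{-7})$. By Eq. (D1), $|\psi|\le C\langle\mathcal Q\rangle$ on $[0,\tau_0]$.

*Step 5: extrapolation.* Chebyshev's bound on the growth of polynomials and Eq. (D2) give
$$s^t\le\psi(1)\le C(4/\tau_0)^{t/k}\langle s^t\rangle\langle Q\rangle_{\rm HS}.$$
Our typical spectrum has $s^t\ge e^{-Ct/d}$. Also,
$$\langle s^t\rangle=\prod_{i<t}(1+i/d^2)\le e^{t^2/d^2}\le e^{t\sqrt\ell}.$$
Since $1/k\le C\sqrt\ell$, we conclude that $\langle Q\rangle_{\rm HS}\ge c\,d^{-Ct\sqrt\ell}\ge e^{-CR}$. ∎

## Appendix E: Designs of order three and four

Put $\mathfrak m_j=\int x^jd\mu_{d\rho}=d^{j-1}\operatorname{Tr}\rho^j$. The known HS moments [15, 19] give
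$$\langle\mathfrak m_2\rangle=\frac{2d^2}{d^2+1},\qquad\operatorname{Var}\mathfrak m_2\le\frac C{d^2},\qquad\langle\mathfrak m_3\rangle\to5,\qquad\langle\mathfrak m_4\rangle\le C.$$
Every 4-design shares these values.

Concavity gives $G_{\mu_{d\rho}}(u)\ge m\max G_{\mu_{d\rho}}$, and this maximum is $\frac12\int|x-1|\,d\mu_{d\rho}$. By Eq. (A4) and Hölder's inequality,
$$\mathcal F(\mu_{d\rho})\ge c\,(\mathfrak m_2-1)^{3/2}\,\mathfrak m_4^{-1/2}.$$
Averaging and using Hölder's inequality again gives $\langle\mathcal E\rangle_{\rm HS}\ge c$, as claimed in Sec. II.

Under a 4-design, $\mathfrak m_2\ge3/2$ except with probability $C/d^2$. Markov's inequality for $\mathfrak m_4$ then gives $\operatorname{Prob}[\mathcal F\le2\epsilon]\le C\epsilon^2+C/d^2$. Also, $\operatorname{Prob}[|\operatorname{Tr}\rho H|>\epsilon]\le(\epsilon d)^{-2}$. With Eq. (A2), this proves the first part of Theorem 3.

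For the second part, mix Haar-rotated normalized projectors of ranks $d$, $d/2$, and $d/4$. Their values of $(\mathfrak m_2,\mathfrak m_3)$ are $(1,1)$, $(2,4)$, and $(4,16)$. The mixture is a 3-design exactly when these average to the HS values. The limiting values $(2,5)$ lie inside this triangle, with weights $(\frac13,\frac12,\frac16)$. For large $d$, the exact weights are therefore positive and converge to these. The first component is $\mathbb 1/d$, which has zero ergotropy. ∎
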